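# A Union-Bound Proof of Convergence for Probabilistic Strategy Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short, self-contained proof is given of Devroye's convergence theorem for probabilistic search over finitely many strategies, one of which is strictly best. As in the original, the exploration probabilities have a divergent sum, the acceptance thresholds vanish, and the sample sizes grow at rates suited to the noise, which is bounded, is Gaussian, or has a finite moment of order $2r\ge2$. Convergence with probability one and convergence in probability follow from the same union bound. No convergence theorem for random processes and no ready-made concentration inequality is used. Two printed conditions are corrected: one has a misprinted exponent, and the other is insufficient unless the sample sizes tend to infinity.

## I. Introduction

Devroye [1] proposed to locate the best of $M$ strategies by repeated noisy comparisons between a basepoint and a randomly drawn trial strategy. His main theorem gives conditions on the search parameters under which the basepoint converges to the best strategy, either with probability one or in probability. The proof derives a recursive inequality for the conditional probability of a wrong basepoint and applies two convergence theorems of Braverman and Rozonoer [2]. Sampling errors are controlled by three further results: a moment inequality taken from Garsia, and the bounds of Chernoff and Hoeffding.

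The proof below needs neither the recursion nor these five results. It rests on one observation. If, during a stretch of iterations, the best strategy is drawn at least once and all averages are accurate, then the best strategy is the basepoint at the end of the stretch. An infinite stretch gives convergence with probability one, and a finite stretch of suitable length gives convergence in probability. The classical tail bounds for the averages are derived in the Appendix, for all three kinds of noise, by a single use of Taylor's formula and Markov's inequality.

The ingredients have precedents. Noisy random search is studied in more general settings in [3], [4], and on finite sets with variable sample sizes in [5]. The argument that errors eventually cease while good candidates keep appearing is a familiar route to convergence with probability one. The closest recent versions are those of Zhou and Jiang [6] and Zhou and Spall [7], and the latter also uses finite stretches of iterations to obtain rates. These two papers treat a different algorithm, with sub-Gaussian noise and with independent candidates whose chance of being nearly optimal is bounded away from zero. They do not cover the adaptive trials, vanishing exploration, and heavy tails allowed in [1]. Measuring the length of a stretch by a sum of gains is borrowed from stochastic approximation [8]. The term-by-term Taylor expansion in the Appendix goes back to Lindeberg [9], and its use with the hyperbolic cosine is found in Pinelis [10]. The contribution here is to combine these devices into an elementary proof of all four assertions of the theorem.

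## II. The Search Procedure

We keep the notation of [1]. There are $M\ge2$ strategies $z_1,\dots,z_M$. A measurement made with $z_i$ has distribution $F_i$ and finite mean $Q(z_i)$, where

$$Q(z_1)<Q(z_2)\le\cdots\le Q(z_M),\qquad D=Q(z_2)-Q(z_1). \tag{1}$$

The parameters are deterministic sequences of exploration probabilities $\alpha_j\in[0,1]$, thresholds $\varepsilon_j\in[0,\infty]$, and positive integer sample sizes $\lambda_{Bj},\lambda_{Tj}$. The state $X_j$ contains the *basepoint* $w_j$ and any other record of the past. Starting from an arbitrary $X_0$, iteration $j$ runs as follows.

1) The average $\zeta_j$ of $\lambda_{Bj}$ new measurements with $w_j$ is formed.

2) A *trial* $w_{j+1}^*$ is drawn. Given the past, it equals $z_i$ with probability
$$\pi_i(X_j)=\alpha_jp_{0i}+(1-\alpha_j)p_{1i}(X_j). \tag{2}$$
Here $p_0$ is a fixed probability vector with positive entries, and $p_1(X_j)$ is any probability vector.

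3) The average $\zeta_{j+1}^*$ of $\lambda_{Tj}$ new measurements with $w_{j+1}^*$ is formed.

4) The basepoint becomes
$$w_{j+1}=\begin{cases}w_{j+1}^*,&\text{if }\zeta_{j+1}^*<\zeta_j-\varepsilon_j,\\ w_j,&\text{otherwise,}\end{cases} \tag{3}$$
and the rest of the state is updated in any manner.

"New" means that, given the past and the strategy $z_i$ being applied, the measurements are independent with distribution $F_i$. We write $V_j$ for the indicator of $\{w_j=z_1\}$.

## III. The Convergence Theorem

An environment has *type $L_{2r}$*, for real $r\ge1$, if every $F_i$ has a finite absolute moment of order $2r$. It has *type $L_\infty$* if every $F_i$ has bounded support, and *type $G$* if every $F_i$ is Gaussian.

*Theorem 1 (Devroye [1]):* For the procedure of Section II, assume (1) and

$$\sum_j\alpha_j=\infty,\qquad \varepsilon_j\to0. \tag{4}$$

Each condition below is to hold for both $\lambda_j=\lambda_{Bj}$ and $\lambda_j=\lambda_{Tj}$.

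i) In an environment of type $L_{2r}$, $1\le r<\infty$,

$$\sum_j\lambda_j^{-r}<\infty\quad\Longrightarrow\quad V_j\to1\text{ with probability one}, \tag{5}$$

$$\alpha_j\lambda_j^{r}\to\infty\quad\Longrightarrow\quad V_j\to1\text{ in probability}. \tag{6}$$

ii) In an environment of type $L_\infty$ or $G$,

$$\frac{\lambda_j}{\log j}\to\infty\quad\Longrightarrow\quad V_j\to1\text{ with probability one}, \tag{7}$$

$$\frac{\lambda_j}{\log(2/\alpha_j)}\to\infty\quad\Longrightarrow\quad V_j\to1\text{ in probability}. \tag{8}$$

The conditions in (6) and (8) entail $\alpha_j>0$ for large $j$. Those in (5) and (8) correct the printed ones, and Remarks 1 and 2 show that nothing is lost by this.

*Proof:* Put $\delta=D/3$ and $p=p_{01}$. Let $g(u)$ be the maximum over $i$ of the probability that an average of $u$ independent measurements with $z_i$ misses $Q(z_i)$ by $\delta$ or more. The Appendix shows that, for some positive constants $C$ and $c$,

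$$g(u)\le Cu^{-r}\ \text{ in case i)},\qquad g(u)\le2e^{-cu}\ \text{ in case ii)}. \tag{9}$$

Set $\gamma_j=g(\lambda_{Bj})+g(\lambda_{Tj})$. By (9), the conditions in (5) and (7) each give $\sum_j\gamma_j<\infty$, and those in (6) and (8) each give $\gamma_j/\alpha_j\to0$. For (7), note that eventually $e^{-c\lambda_j}\le j^{-2}$. For (8), note that for each $k\ge1$, eventually $e^{-c\lambda_j}\le(\alpha_j/2)^k\le2^{-k}\alpha_j$.

Call iteration $j$ *accurate* if $\zeta_j$ and $\zeta_{j+1}^*$ differ from $Q(w_j)$ and $Q(w_{j+1}^*)$, respectively, by less than $\delta$. Since the measurements are new, this fails with probability at most $\gamma_j$. Choose $j_0$ so that $\varepsilon_j\le\delta$ for all $j\ge j_0$. If an accurate iteration $j\ge j_0$ compares $z_1$ with another strategy, the average for $z_1$ is the lower by more than $D-2\delta=\delta$. So by (3), *every accurate iteration $j\ge j_0$ in which $z_1$ is the basepoint or the trial ends with $w_{j+1}=z_1$.*

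Call an interval $I$ of iterations *good* if all of them are accurate and at least one has $z_1$ as its trial. Whatever the past, iteration $j$ draws $z_1$ with probability at least $p\alpha_j$. The chance that $z_1$ is never drawn in $I$ is therefore at most $\prod_{j\in I}(1-p\alpha_j)$, and the union bound gives

$$P\{I\text{ is not good}\}\le\exp\Big(-p\sum_{j\in I}\alpha_j\Big)+\sum_{j\in I}\gamma_j. \tag{10}$$

Suppose that $\sum_j\gamma_j<\infty$, and take $I=[m,\infty)$ with $m\ge j_0$. If $I$ is good, then $z_1$ becomes the basepoint and remains so forever. By (4) and (10),

$$P\{V_j\not\to1\}\le\sum_{j\ge m}\gamma_j,$$

and the right side tends to zero as $m\to\infty$.

Suppose that $\gamma_j/\alpha_j\to0$, and fix $L>0$. For large $n$, take the shortest interval $I=[m,n)$ with $\sum_{j\in I}\alpha_j\ge L$. By (4), it exists and $m\to\infty$ as $n\to\infty$. Since $\alpha_m\le1$, the sum is at most $L+1$. If $I$ is good and $m\ge j_0$, then $w_n=z_1$. Hence, for large $n$,

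$$P\{w_n\ne z_1\}\le e^{-pL}+(L+1)\sup_{j\ge m}\frac{\gamma_j}{\alpha_j}.$$

Letting $n\to\infty$ and then $L\to\infty$ finishes the proof. ∎

*Remark 1:* In [1, eq. (18)] the summands appear as $\lambda_j^{1/r}$. No sequence of positive integers makes that series converge, so the assertion as printed is vacuous. The summands produced by the original proof are $1/\lambda_j^r$, as in (5).

*Remark 2:* In [1, eq. (21)] the denominator is $\log(1/\alpha_j)$. The condition in (8) is equivalent to that printed condition together with $\lambda_j\to\infty$, so the two agree when $\limsup\alpha_j<1$. The original proof also needs $\lambda_j\to\infty$, and the printed assertion is false for every choice of parameters that (8) excludes.

To see this, assume (4) and the printed condition, and let one of the two sample sizes be at most $k$ for infinitely many $j$. An example is $\alpha_j=1-1/(j+2)$, $\lambda_{Bj}=\lambda_{Tj}=1$, $\varepsilon_j=0$. Necessarily $\alpha_j\to1$ along these $j$. Let each measurement error be symmetric and exceed $2D$ with probability at least $\theta>0$. Nondegenerate Gaussian errors qualify, as do errors uniform on $[-3D,3D]$.

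Consider such an iteration with basepoint $z_1$ and trial $z_2$. With probability at least $\theta^k/2$, the small sample errs by more than $2D$ in favor of $z_2$ and the other sample does not err in favor of $z_1$. Then $z_2$ is accepted, provided $\varepsilon_j\le D$. For infinitely many $j$, therefore,

$$P\{w_{j+1}\ne z_1\}\ge\tfrac12\,\alpha_jp_{02}\,\theta^k\,P\{w_j=z_1\},$$

which rules out $V_j\to1$ in probability.

## IV. Constant Parameters

Inequality (10) also yields the $\varepsilon$-optimality theorem of [1], for which finite means suffice. Let the parameters be constants $\alpha,\varepsilon,\lambda_B,\lambda_T$. The share of measurements allotted to $z_1$ is described by

$$D_j=\frac{\lambda_BV_j+\lambda_T\pi_1(X_j)}{\lambda_B+\lambda_T}.$$

*Theorem 2:* Assume (1), with finite means, and let $\alpha\in(0,1]$ and $\varepsilon=0$. For every $\eta>0$ there are $\lambda_B$ and $\lambda_T$ such that $EV_n\ge1-\eta$ and $ED_n\ge1-\eta$ for all large $n$.

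*Proof:* Choose $k\ge1$ with $e^{-p\alpha k}\le\eta/3$. By the weak law of large numbers, $g(u)\to0$. We can thus choose $\lambda_T$, and then $\lambda_B$, so that $k(g(\lambda_B)+g(\lambda_T))\le\eta/3$ and $\lambda_T/(\lambda_B+\lambda_T)\le\eta/3$. For $n\ge k$, (10) with $I=[n-k,n)$ gives $E(1-V_n)\le2\eta/3$. Finally, $1-D_n\le(1-V_n)+\eta/3$. ∎

## V. Conclusion

Under the hypotheses of Theorem 1, convergence comes down to weighing the chance that the best strategy is never tried against the chance that some average is inaccurate. The two modes of convergence differ only in the interval over which this is done. The type of the environment enters only through (9), and the adaptive distribution $p_1(X_j)$ does not enter at all.

## Appendix

### Proof of (9)

Let $Y$ be the measurement error of one strategy, so that $EY=0$, and let $W_u$ be a sum of $u$ independent copies of $Y$. Define

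$$\begin{aligned}
\varphi(x)&=(1+x^2)^r, & h(y)&=4r^2(2+2y^2)^{r-1} &&\text{in case i)},\\
\varphi(x)&=\cosh x, & h(y)&=e^{|y|} &&\text{in case ii)}.
\end{aligned}$$

Both $\varphi$ and $h$ are nondecreasing functions of the absolute value of their argument, $\varphi(0)=1$, and

$$\varphi''(x+y)\le\varphi(x)h(y). \tag{11}$$

In case i), (11) follows from $\varphi''(x)\le4r^2(1+x^2)^{r-1}$ and $1+(x+y)^2\le(1+x^2)(2+2y^2)$. In case ii), it follows from $e^{\pm(x+y)}\le e^{\pm x}e^{|y|}$. The assumption on the environment makes $EY^2h(Y)$ finite. Let $K$ be its maximum over the $M$ strategies.

For $0<t\le1$, Taylor's formula and (11) give

$$\varphi(x+tY)\le\varphi(x)+tY\varphi'(x)+t^2Y^2h(Y)\varphi(x),$$

so that $E\varphi(x+tY)\le(1+Kt^2)\varphi(x)$ for every $x$. Adding the $u$ independent terms one at a time gives $E\varphi(tW_u)\le(1+Kt^2)^u\le e^{Kut^2}$. By Markov's inequality,

$$g(u)\le\frac{e^{Kut^2}}{\varphi(\delta ut)}.$$

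In case i), take $t=u^{-1/2}$ to get $g(u)\le e^K\delta^{-2r}u^{-r}$. In case ii), take $t=\delta/(\delta+2K)$. Then $Kt\le\delta/2$, and $\cosh x\ge e^x/2$ gives $g(u)\le2e^{-\delta tu/2}$. ∎
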